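# Heterogeneity without ergodicity breaking: the quenched overlap transition of many-state plaquette models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plaquette models are lattice systems of parity constraints that serve as simple glass formers. It has been proposed that the configuration space of such a system can be heterogeneous while still ergodic. The signature is a jump of the overlap with an equilibrium reference configuration as a binding field $x$ increases. We prove that this quenched (Franz–Parisi) transition occurs in a family of plaquette models with $Q=2^m$ spin states in every dimension $d\ge3$, provided the defect density $c$ is small and $Q$ exceeds a fixed power of $1/c$. The family includes the tetrahedral and square pyramid geometries. The overlap jumps from nearly $0$ to nearly $1$ at a field close to the entropy per site, although the uncoupled system has a unique Gibbs state. For the two-dimensional triangular model, at every $Q=2^m$ and every positive temperature, a jump at field $x>0$ has size at most $x$.

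## I. Introduction

Zhou [1] argued that the solution space of a random constraint satisfaction problem becomes heterogeneous before it breaks into clusters. His test is to bind two configurations by a field $x$ and look for a discontinuity of their mean overlap. Either both configurations fluctuate, or one is a frozen reference. He proposed that lattice glass models also have a heterogeneous but ergodic phase.

The test with a frozen reference is the construction of Franz and Parisi [2], and its fate in finite dimensions is a basic question of glass theory. The reference acts as a self-induced random field [3,4], so the Imry–Ma argument [5] predicts a transition only for $d\ge3$. Simulations support this in liquids [6] and in a lattice glass [7]. For plaquette models [8], duality and simulations indicate a transition between two fluctuating copies [9,10]. Jack and Garrahan [11] found numerical evidence for the quenched transition in the three-dimensional square pyramid model. We know of no proof of the quenched transition in any of these systems.

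The closest rigorous results concern random-field systems [12,13] and their extension by Chen, Zhou, Liu and Zhou [14]. They require a Peierls condition and a symmetry between the competing phases. Here no symmetry relates the two phases, and the uncoupled model has infinitely many ground states. Moreover, the reference frustrates the interaction, so ferromagnetic correlation inequalities are unavailable.

In this paper we prove the quenched transition for plaquette models with many spin states, with both copies at the same temperature. The proof has two parts. A rigidity property of the parity constraints produces a surface tension at the length $1/c$. We then overlay pieces of independent samples to show that a fine mixture of the two phases cannot be in equilibrium. No expansion within either phase is needed. Our result for $d\ge3$ does not cover the Ising case $Q=2$ simulated in [11].

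## II. Theory

### A. Models and results

Let $d\ge2$, and let $\mathbf e_i\in\mathbb Z^d$ have its first $i$ coordinates equal to $1$ and the others equal to $0$. Fix a plaquette shape $A$ with
$$\{0,\mathbf e_1,\dots,\mathbf e_d\}\subseteq A\subseteq\{0\}\cup\big(\{1\}\times\{0,1\}^{d-1}\big).$$
For $d=2$ this is the triangle. For $d=3$ it is the tetrahedron or the square pyramid. Spins take values in $G=(\mathbb Z/2)^m$, with $Q=2^m\ge2$. The energy counts violated constraints, or *defects*:
$$E(\sigma)=\sum_v\mathbf 1[(f\sigma)_v\ne0],\qquad (f\sigma)_v=\sum_{a\in A}\sigma_{v-a}.$$
At inverse temperature $\beta\in(0,\infty)$ put $c=(Q-1)/(e^\beta+Q-1)$. Define a law on $G$ by $\mu(0)=1-c$ and $\mu(y)=c/(Q-1)$ for $y\ne0$. Let $s$ be its entropy.

**Proposition 1.** *For every $\beta$ and $Q$ there is a unique Gibbs state. Under it the variables $(f\sigma)_v$ are independent with law $\mu$.*

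Draw a reference $\sigma^*$ from this state, and put $\tau=f\sigma^*$ and $\eta=\sigma-\sigma^*$. In a box $\Lambda$, the partition function of a copy bound to $\sigma^*$ is
$$Z_\Lambda(x,\tau)=\sum_{\eta\in G^\Lambda}e^{x|F|}\prod_{v\in\Lambda}\mu(\tau'_v),\qquad \tau'=\tau+f\eta,\quad F=\{v\in\Lambda:\eta_v=0\}, \tag{1}$$
with $\eta=0$ outside $\Lambda$. Any two values of $\mu$ differ by a factor at most $e^\beta$. Boundary conditions therefore contribute only surface terms, and
$$\phi(x)=\lim_\Lambda|\Lambda|^{-1}\ln Z_\Lambda(x,\tau)$$
exists in mean and in probability. It is convex, and its one-sided derivatives $\bar q(x\pm)$ give the mean overlap $|F|/|\Lambda|$. For $x\ge0$ we have $Z_\Lambda\ge1$, and the term $\eta=0$ gives $\phi(x)\ge x-s$.

**Theorem 1.** *Let $d\ge3$ and $0<\varepsilon<1/2$. There are $c_0>0$ and $K<\infty$, depending only on $d$ and $\varepsilon$, with the following property. If $c\le c_0$ and $Q=2^m\ge c^{-K}$, there is a field $x^*$ such that*
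$$|x^*/s-1|\le\varepsilon,\qquad \bar q(x^*-)\le\varepsilon,\qquad \bar q(x^*+)\ge1-\varepsilon .$$

For large $Q$ this covers $\ln Q+\ln(1/c_0)\le\beta\le(1+\frac1{2K})\ln Q$. If $Q$ is of order $c^{-K}$ and $c\to0$, then $x^*\to0$. A large jump at such a weak field is impossible in the plane.

**Theorem 2.** *Let $d=2$. For every $Q=2^m$, every $\beta\in(0,\infty)$ and every $x>0$, we have $\bar q(x+)-\bar q(x-)\le x$.*

Below, $H$ is Shannon entropy and distances are in the maximum norm. Positive constants $C$ and $\gamma$ may change from line to line, and depend only on $d$ unless indicated.

**Lemma 1.** *Let $W\subseteq\Lambda$ be a box of side $R$, and let $q_W=|F\cap W|/|W|$. Sample $\tau$, and then $\eta$ from (1) at a field $x'$ with $|x'-x|\le R^{-d}$. For each $\delta>0$, the probability that $\bar q(x-)-\delta\le q_W\le\bar q(x+)+\delta$ tends to $1$ as $R\to\infty$, uniformly in $\Lambda$ and $x'$.*

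*Proof.* Given $\eta$ outside $W$, its law in $W$ has density at most $e^{C\beta R^{d-1}+1}$ with respect to the measure defined by $Z_W(x,\tau)$. Under that measure, the event $q_W\ge y$ has probability at most $e^{-ty|W|}Z_W(x+t,\tau)/Z_W(x,\tau)$. Take $t>0$ small and use the convergence to $\phi$. The lower tail is treated in the same way. ∎

### B. Ranks and ergodicity

Let $g(v)$ be the number, modulo $2$, of paths from $0$ to $v$ with steps in $A\setminus\{0\}$. Then $fg=\delta_0$. For finite sets $F$ and $D$, let $r(F,D)$ be the rank over $\mathbb F_2$ of the matrix $(g(v-p))_{v\in F,\,p\in D}$.

Fix $\mathbf e\in\{\mathbf e_1,\dots,\mathbf e_d\}$. Write sites as $v=t\mathbf e+j$, where $j\in\{0\}\times\mathbb Z^{d-1}$ labels the *$\mathbf e$-line* through $v$.

The point $\mathbf e$ is a vertex of the convex hull of $A\setminus\{0\}$. Choose an edge $[\mathbf e,\mathbf e+y]$ of this polytope, which contains no other lattice point. Then choose a linear form $\lambda$ on the labels that vanishes exactly on $\mathbb Zy$ and has $\lambda(a-\mathbf e)>0$ for all remaining $a\in A\setminus\{0\}$. Order the labels first by $\lambda$ and then along $y$. In this order $g$ vanishes on all lines $j\prec0$, while $g(t\mathbf e)=\mathbf 1[t\ge0]$.

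**Lemma 2.** *The rank $r(F,D)$ is at least the number of $p\in D$ for which $F$ meets the forward segment of the $\mathbf e$-line that starts at $p$ and stops just before the next point of $D$.*

*Proof.* Choose one site of $F$ in each such segment. The resulting square submatrix is triangular with unit diagonal. ∎

*Proof of Proposition 1.* Existence is standard. Take a Gibbs state and a box $W$, and put $W'=W-\{0,1\}^d$. Given $\sigma$, let $D$ contain $W$, every defect, and each other site independently with probability $e^{-\beta}$. Reweight the joint law by $\prod_{v\in W}\mu((f\sigma)_v)^{-1}$. By the DLR equations, the conditional law of $\sigma$ given $D$ is now invariant under adding any finitely supported $\zeta$ with $\operatorname{supp}f\zeta\subseteq D$.

If $R$ is a power of $2$, then $f^R$ is the operator $f$ with $A$ replaced by $RA$. So $f^{R-1}\delta_p$ has finite support, has defect set $p+RA$, and equals $g(\cdot-p)$ on $\{v_1<p_1+R\}$. Since $D$ contains a Bernoulli set, almost surely each $p\in D$ has $p+RA\subseteq D$ for infinitely many $R$. The conditional law is therefore invariant under adding $g(\cdot-p)$ times any element of $G$.

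For each $v\in W'$ choose the last point of $D$ at or before $v$ on its $\mathbf e_d$-line. These points are distinct, because only the first site of $W'$ on a line lies outside $W$. By Lemma 2, $\sigma$ is uniform on $W'$. Undoing the weight shows that its true law on $W'$ is proportional to $\prod_{v\in W}\mu((f\sigma)_v)$. ∎

For the Ising triangular model, stronger mixing statements are proved in [15].

### C. Rigidity of solutions

The next lemma says that a solution cannot imitate a random pattern that is constant along lines. Its proof adapts Rudolph's comparison of entropies in two directions [16], which was applied to algebraic cellular automata in [17].

A *tube* is a translate of $\mathcal T=\{t\mathbf e+j:0\le t<J,\ j\in\{0\}\times[0,J)^{d-1}\}$.

**Lemma 3.** *Let $w_j$ be independent Bernoulli variables of mean $b$. Uniformly in $b$, as $J\to\infty$,*
$$J^{-d}\,\mathbb E\max_\zeta\Big|\sum_{t\mathbf e+j\in\mathcal T}(w_j-b)(-1)^{\zeta(t,j)}\Big|\longrightarrow0,$$
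*where the maximum is over binary configurations with $f\zeta=0$ on $\mathcal T$.*

*Proof.* The choice $\zeta=0$ gives a negligible sum, so it suffices to treat each sign of the sum separately. Suppose the claim fails. View $w$ and a maximizer from a uniform site of $\mathcal T$, and take a subsequential limit. We obtain a translation-invariant law of $(w,\zeta)$ in which the $w_j$ are independent, $f\zeta=0$, and $w_0$ is correlated with $\zeta(0,0)$. Translation by $\mathbf e$ fixes $w$.

Let $\mathcal A_t$ be generated by $\{\zeta(t,j):\lambda(j)<0\}$. The equation $f\zeta=0$ reads
$$\zeta(t,j)=\zeta(t-1,j)+\zeta(t-1,j-y)+(\text{terms at time }t-1\text{ with smaller }\lambda).$$
Hence $\mathcal A_t\subseteq\mathcal A_{t-1}$. Moreover, given $\mathcal A_0$, the line $(\zeta(t,0))_{0\le t<k}$ and the row $(\zeta(0,-ty))_{0\le t<k}$ determine each other. They therefore have the same conditional mutual information with $w$. Divide by $k$ and let $k\to\infty$. The chain rule, stationarity and martingale convergence give
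$$I\big(w;\zeta(0,0)\mid\mathcal P\big)=I\big(w;\zeta(0,0)\mid\zeta(0,j),\,j\prec0\big), \tag{2}$$
where $\mathcal P$ is generated by all the $\mathcal A_t$ and by $(\zeta(t,0))_{t<0}$.

The left side of (2) vanishes. Indeed, for bounded $\mathcal P$-measurable $X$, the $\mathbf e$-translates of $X\,(\zeta(0,0)-\mathbb E[\zeta(0,0)\mid\mathcal P])$ are martingale differences, so their averages tend to zero. As $w$ is $\mathbf e$-invariant, this variable is orthogonal to every bounded function of $w$.

By the chain rule, the right side of (2) is the limit of $I(w;\zeta(0,\Delta))/|\Delta|$ over large boxes $\Delta$ of labels. Independence of the $w_j$ makes this at least $I(w_0;\zeta(0,0))>0$, a contradiction. ∎

### D. The cost of agreeing with the reference

Until the end of Section III we work along a sequence of parameters with
$$c\to0,\qquad \ln Q/\ln(1/c)\to\infty,\qquad x/s\to1. \tag{3}$$
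Then $\beta\sim\ln Q$ and $s\sim c\ln Q$. For a fixed integer $n$, put
$$\ell=\lfloor1/c\rfloor,\qquad N=n\ell,\qquad S=N^{d-1}\ln Q.$$
For a cube $B$ of side $N$ and $F\subseteq B$, define
$$T_B(F)=\max_{i,\ 0\le k\le6\ell}\big|\{v\in B\setminus F:\ v+k\mathbf e_i\in F\}\big|.$$

**Lemma 4.** *Let $D$ be a Bernoulli subset of $B$ of density $c$. Then*
$$\mathcal E(D):=\max_{F\subseteq B}\big[c|F|+e^{-12}c\,T_B(F)-r(F,D)\big]$$
*lies in $[0,2c|B|]$ and has mean $o(c|B|)$.*

*Proof.* The deterministic bounds are immediate. Given $F$, let $V$ be the space of binary combinations of the functions $g(\cdot-p)$, $p\in D$, that vanish on $F$. Replace $F$ by the common zero set of $V$ in $B$. This keeps the rank and does not decrease $|F|+e^{-12}T_B(F)$. Now $\mathbf 1_F(v)$ is the average of $(-1)^{\zeta_v}$ over $\zeta\in V$, for all $v\in B$.

Fix $\mathbf e$ and a small $\alpha>0$, and put $t_0=\lceil\alpha/c\rceil$. Extend $D$ independently to a Bernoulli subset of $\mathbb Z^d$, solely to define two indicators:

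- $\omega_v=1$ if this set meets $\{v-t\mathbf e:0\le t<t_0\}$;
- $\omega'_v=1$ if, in addition, it misses $\{v+t\mathbf e:1\le t\le6\ell\}$.

Tile space by tubes. Let $B'$ be the union of those at distance greater than $t_0$ from the complement of $B$. For every $k\le6\ell$, Lemma 2 gives
$$t_0\,r(F,D)\ge\sum_{v\in B'}\Big[\omega_v\mathbf 1_F(v)+\omega'_v\big(1-\mathbf 1_F(v)\big)\mathbf 1_F(v+k\mathbf e)\Big]. \tag{4}$$
Indeed, for each nonzero term the last point of $D$ at or before $v$ is counted in Lemma 2. Each such point arises from at most $t_0$ sites.

We now replace $\omega$ and $\omega'$ by their means. Discard the tubes that meet $D\cup(D-k\mathbf e)$, and those whose translate by $k\mathbf e$ straddles the boundary of $B$. There are at most $2|D|+CN^{d-1}$ of them. On any other tube, each of
$$\mathbf 1_F(v),\qquad \mathbf 1_F(v+k\mathbf e),\qquad \mathbf 1_F(v)\mathbf 1_F(v+k\mathbf e)$$
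is either zero or an average of functions $(-1)^{\zeta_v}$ with $f\zeta=0$ on the tube. For the product, use $\zeta+\zeta'(\cdot+k\mathbf e)$ with $\zeta,\zeta'\in V$.

For fixed $J$, both indicators are constant along each line of a given tube with probability $1-o(1)$. Different lines are independent. By Lemma 3, the replacement error, maximized over $F$ and $k$, has mean at most $(\delta_J+o(1))|B|$, where $\delta_J\to0$ as $J\to\infty$.

Finally, $\mathbb E\omega_v\ge(1-2\alpha)ct_0$, $\mathbb E\omega'_v\ge e^{-12}\mathbb E\omega_v$, and $|B\setminus B'|\le C\alpha|B|$. So (4) yields
$$\mathbb E\mathcal E\le C\big(\alpha+\delta_J/\alpha+o(1)\big)c|B|.$$
Let $J\to\infty$ and then $\alpha\to0$. ∎

We next convert ranks into entropies. Let $W$ be a cube, or a cube minus a smaller cube with the same lowest corner. Fix $\eta$ outside $W$. Monotone paths between points of $W$ stay in $W$, so on $W$
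$$\eta_v=(\text{fixed term})+\sum_{p\in W}g(v-p)(\tau_p+\tau'_p).$$
Thus $(\tau,\eta)$ and $(\tau,\tau')$ determine each other there. For an arbitrary law of this pair, let $\mathsf D$ be its relative entropy with respect to $\pi=(\mu\otimes\mu)^W$. Put $D=\{p\in W:\tau_p\ne0\}$.

An *error* $\epsilon_B$ will mean a function of $\tau$ in $B$, the same function for all translates of $B$, such that $0\le\epsilon_B\le C_nS$ and its mean under $\mu^B$ is $o(S)$.

**Lemma 5.** *For every law, and every fixed $O\subseteq W$,*
$$-\mathsf D\le H(\eta_O)-\ln(Q-1)\,\mathbb E\,r(O,D). \tag{5}$$
*For $W=B$ there is an error $\epsilon_B$, independent of the law and of the boundary values, such that*
$$x\,\mathbb E|F\cap B|-\mathsf D\le\mathbb E\big[\epsilon_B-\gamma s\,T_B(F\cap B)\big]. \tag{6}$$

*Proof.* We use $\mathsf D\ge\mathbb EX-\ln\mathbb E_\pi e^X$. Under $\pi$, given $D$ and $\tau'$, the nonzero values of $\tau$ are independent and uniform on $G\setminus\{0\}$. Fixing all of them except those in $r(O,D)$ independent columns shows that
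$$\pi(\eta_O=y\mid D,\tau')\le(Q-1)^{-r(O,D)}.$$
For (5), take $e^X=(Q-1)^{r(O,D)}\nu(\eta_O)$, where $\nu$ is the actual law of $\eta_O$.

For (6), note that $F\cap B$ contains a set $I$ with $|I|=r(I,D)=r(F\cap B,D)$. Hence
$$\mathbb E_\pi\big[c(Q-1)\big]^{r(F\cap B,D)}\le\sum_{I\subseteq B}c^{|I|}\le e^{c|B|}.$$
So $\mathsf D\ge\ln(c(Q-1))\,\mathbb E\,r(F\cap B,D)-c|B|$. Apply Lemma 4, using $c\ln(c(Q-1))\sim x\sim s$ and $s|B|\sim nS$. ∎

## III. Application to plaquette models in three and more dimensions

Let $d\ge3$. The main step is to rule out the following assumption along any sequence (3):
$$\phi\text{ is differentiable at }x,\qquad \varepsilon\le\phi'(x)\le1-\varepsilon. \tag{7}$$
Choose $\kappa$ small in terms of $d$ and $\varepsilon$, and put
$$h=\lceil4\ln(1/\kappa)\rceil,\qquad n=\lceil h/\kappa^2\rceil,\qquad \kappa'=h\kappa^{d/(d-1)}.$$
Interfaces will cost order $\kappa S$ per block, while removing them will cost order $\kappa'S$. Note that $\kappa'/\kappa\to0$ as $\kappa\to0$.

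Let $\Lambda$ consist of $M$ *cubes* of side $N$, with $M^{1/d}$ a power of $2$. We let $M\to\infty$ before taking the limit (3). Boundary terms of order $M^{1-1/d}$ are omitted, since they will always be compared with quantities of order $M$. Write $\Phi=\mathbb E\ln Z_\Lambda\ge0$.

### A. The free entropy of a cube

Consider any random pair $(\tau,\eta)$ on $\Lambda$ and any finite-valued random variable $\Gamma$. Order the cubes lexicographically. Evaluate the left side of (6) for the conditional law in $B$ given $\Gamma$ and the earlier cubes, and average over the earlier cubes. Call the result $\psi_B$; it is a function of $\Gamma$. The chain rule and the Gibbs variational principle give
$$\Psi:=\mathbb E\sum_B\psi_B=\mathbb E\Big[x|F|+\sum_v\ln\big(\mu(\tau_v)\mu(\tau'_v)\big)\Big]+H(\tau,\eta\mid\Gamma)\le\mathbb E\ln Z_\Lambda(x,\tau). \tag{8}$$
This holds whatever the law of $\tau$. There is equality for the equilibrium pair with trivial $\Gamma$. So (6) implies, without assuming (7), that
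$$\phi(x)=o(s). \tag{9}$$

From now on, take the equilibrium pair and shift it cyclically by an independent uniform vector of $\Lambda$. The quantities $\psi_B$ refer to the shifted pair, again with zero boundary values. Its $\tau$ has law $\mu^\Lambda$, and concavity of entropy gives
$$\Psi\ge\Phi-H(\Gamma). \tag{10}$$

In the unshifted coordinates, divide $\mathbb Z^d$ into *blocks* of side $N$ aligned with $\Lambda$, and divide the blocks into *cells* of side $\ell$. Seen from these coordinates, the cubes form a uniformly shifted periodic grid. Let $u_i$ be the fraction of sites in cell $i$ with $\eta_v\ne0$.

Let $\mathcal Z$ consist of $z_0=(3d,3d-3,\dots,3)$ and its sums with each of the $d$ coordinate unit vectors. Define
$$a_i=\sum_{z\in\mathcal Z}\big[u_i(1-u_{i+z})+(1-u_i)u_{i+z}\big].$$
It dominates both $\min(u_i,1-u_i)$ and each $|u_i-u_{i+z}|$.

Let $I$ be any set of cells determined by the unshifted $\eta$. We claim that
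$$\mathbb E\sum_{i\in I}\sum_{z\in\mathcal Z}u_i(1-u_{i+z})\le C\ell^{-d}\,\mathbb E\sum_{B\text{ meeting }I}T_B(F\cap B). \tag{11}$$
A pair of cells $(i,i+z)$ lies in a single cube with probability at least $1/2$. The number $\ell^{2d}u_i(1-u_{i+z})$ counts pairs $v\notin F$, $v'\in F$ in these two cells. The difference $v'-v$ takes at most $C\ell^d$ values, each of the form $\sum_jk_j\mathbf e_j$ with $0\le k_j\le6\ell$. The corresponding path of $d$ steps stays in the cube and enters $F$ at some step. So each difference contributes at most $dT_B$ pairs in $B$, which proves (11).

By (6) and (10) with trivial $\Gamma$, we have $s\,\mathbb E\sum_BT_B=o(S)M$. Also $\sum_i(u_{i+z}-u_i)=0$. Hence (11) gives
$$\mathbb E\sum_ia_i=o(M). \tag{12}$$

### B. Contours

For a block $b$, let $\hat b$ be its union with all touching blocks, and put $\alpha_b=\sum_{i\in\hat b}a_i$. Call $b$ *bad* if $\alpha_b>\kappa n^{d-1}$, or if it belongs to the boundary layer of $\Lambda$. Its label $\theta_b\in\{0,1\}$ is the rounded average of $u_i$ over $b$.

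Round each $u_i$ to $0$ or $1$. By the choice of $\mathcal Z$, the rounded values of face-adjacent cells $i,i'$ differ by at most $2(a_i+a_{i'})$. For a block $b$ that is not bad, the isoperimetric inequality in $\hat b$ therefore gives
$$\sum_{i\in\hat b}|u_i-\theta_b|\le\alpha_b+C\alpha_b^{d/(d-1)}\le C\kappa^{d/(d-1)}n^d. \tag{13}$$
In particular, the label can jump only between two bad blocks.

Join bad blocks at distance at most $20$, measured in blocks, and call the components *contours*. The *width* of a contour is the longest side, in blocks, of its bounding box. Let $\Sigma_R$ be the union of the contours of width at least $R$.

The jumps of $\theta$ within one contour cross every elementary square an even number of times. They are thus the jumps of a $\mathbb Z/2$-valued function supported in the contour's bounding box. The label $\theta$ is the sum of these functions. Let $\bar\theta$ be the sum over the contours in $\Sigma_R$ only. Call a site *wrong* if $\mathbf 1[\eta_v\ne0]$ differs from $\bar\theta$ on its block.

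**Lemma 6.** *Assume (7). There is a power of two $R$, bounded independently of $M$, such that $\Sigma=\Sigma_R$ and $\mathcal L=\mathbb E|\Sigma|$ satisfy the following.*

*(a) $\kappa^2R^{-d-1}M\le\mathcal L=o(M)$.*

*(b) The function $\bar\theta$ jumps only between blocks of $\Sigma$. A block outside $\Sigma$ and within distance $20$ of it has at most $C\kappa^{d/(d-1)}N^d$ wrong sites.*

*(c) The expected fraction of wrong sites is at most $C\kappa^2$.*

*(d) For every power of two $r\le M^{1/d}$, the expected number of dyadic boxes of $r^d$ cubes within distance $20N$ of $\Sigma$ is at most $C\kappa^{-2}\mathcal Lr^{-1/2}$.*

*Proof.* Part (b) holds for any $R$. The function attached to a discarded contour is constant on the $20$-neighbourhood of a retained contour. The constant is zero, because the wider retained contour leaves its bounding box. Hence $\bar\theta=\theta$ on that neighbourhood. The blocks in question are not bad, so (13) applies.

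Suppose that $\mathbb E|\Sigma_r|<\kappa^2r^{-d-1}M$ for all powers of two $r<R$. The discarded bounding boxes then cover an expected fraction at most $\sum_r(2r)^d\kappa^2r^{-d-1}\le C\kappa^2$. By (12) and (13), the expected fraction of sites disagreeing with $\theta$ is $o(1)$, and so is the expected fraction of bad blocks. This proves (c) and the upper bound in (a).

By (7) and Lemma 1, there is a power of two $R_1$ such that a box of $R_1^d$ blocks has overlap in $[\varepsilon/2,1-\varepsilon/2]$ with probability at least $3/4$. Suppose $\mathbb E|\Sigma_r|<\kappa^2r^{-d-1}M$ for all powers of two $r\le R_1$, and take $R=R_1$. In a tiling by such boxes, an expected fraction at most $\kappa^2$ meets $\Sigma$. On the others $\bar\theta$ is constant. The expected fraction of wrong sites is then at least $\varepsilon/4$, contradicting (c). We may therefore take the smallest $R\le R_1$ satisfying the lower bound in (a).

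For (d), connectedness and the lower bound on widths show that at most $C|\Sigma|/\min(r,R)$ boxes are involved. This suffices for $r\le R^2$. For $r>R^2$, the total number of boxes is $Mr^{-d}\le\kappa^{-2}\mathcal Lr^{-1/2}$, by (a). ∎

Let $\Omega$ be the set of cubes within distance $4N$ of $\Sigma$. On every other cube $\bar\theta$ is constant. Put that cube in $U_{\rm hi}$ if $\bar\theta=0$, and in $U_{\rm lo}$ if $\bar\theta=1$. These are the regions of high and low overlap, and they do not touch.

From now on $\Gamma$ is this three-colouring of the cubes. Because of the random shift, the probabilities $p_{\rm hi}$ and $p_{\rm lo}$ that a cube lies in the two regions do not depend on the cube. By (7) and Lemma 6(a,c), both are at least $\varepsilon/2$.

### C. Patching the disorder

We shall paste together pieces of different references. The choice of pieces is correlated with their disorder, and the next lemma bounds the gain from this bias. It uses the coarse-graining of Chalker and of Fisher, Fröhlich and Spencer [18], applied to free energies as in [13] and written in entropy form as in [19].

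Jensen's inequality gives, for any random index $\mathbf a$ in a finite set,
$$\mathbb Ee^{X_a}\le1\ \text{ for every }a\quad\Longrightarrow\quad\mathbb EX_{\mathbf a}\le H(\mathbf a). \tag{14}$$

**Lemma 7.** *Let $\tau^0,\dots,\tau^{k+1}$ be independent with law $\mu^\Lambda$. Let $\iota$ be a random colouring of the cubes by $0,\dots,k+1$, which may depend on these fields. Let $\partial\iota$ be the set of cubes touching a cube of another colour. Suppose that, for every power of two $r\le M^{1/d}$, the expected number of dyadic $r$-boxes meeting $\partial\iota$ is at most $\mathcal Nr^{-1/2}$, where $\mathcal N\ge M^{1-1/d}$. Then*
$$H(\iota)\le C_k\mathcal N,\qquad \mathbb E\ln Z_\Lambda(x,\tau^\iota)\le\Phi+C_k\beta N^{d/2}\mathcal N,$$
*where $\tau^\iota$ equals $\tau^{\iota(B)}$ in each cube $B$.*

*Proof.* Let $\iota_r$ give each dyadic $r$-box its most frequent colour. Mark an $r$-box if a face-adjacent box has a different colour. By the isoperimetric inequality, $\iota_r$ and $\iota_{2r}$ differ on at most $Cr|\partial\iota|$ cubes, and at most $Cr^{1-d}|\partial\iota|$ boxes are marked.

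The marked boxes and their colours determine $\iota_r$, unless it is constant. Encode them by their dyadic tree, using a bounded number of bits per node. At scale $r'\ge r$ the expected number of nodes is at most $C\mathcal N\min(r^{1-d},r'^{-1/2})$. Since $\mathcal Nr^{1-d}\ge1$, summing over $r'$ gives
$$H(\iota_r)\le C_k\mathcal Nr^{1-d}\ln(2r).$$
The case $r=1$ is the first claim.

Take two fixed colourings that differ on $w$ cubes, and let $\Delta$ be the difference of their values of $\ln Z_\Lambda$. Given the fields on the other cubes, $\Delta$ is centred. It depends on $2wN^d$ independent variables, each of which changes it by at most $\beta$. The bounded differences inequality gives $\mathbb Ee^{t\Delta}\le e^{t^2\beta^2N^dw/4}$.

Apply (14) to the random pair $(\iota_r,\iota_{2r})$ and optimize in $t$. The expected increment is at most
$$C_k\beta N^{d/2}\mathcal N\,r^{1-d/2}\sqrt{\ln(2r)}.$$
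These bounds are summable because $d\ge3$. The coarsest colouring is constant, and comparing it with a fixed colour costs at most $C_k\beta N^{d/2}\sqrt M$. ∎

Lemmas 6(d) and 7 give $H(\Gamma)\le C_\kappa\mathcal L$. Hence (10) becomes
$$\Psi\ge\Phi-o(S)\mathcal L. \tag{15}$$
Moreover, if $\mathcal X$ is a set of at most $C|\Sigma|$ cubes determined by $\Gamma$, then any error satisfies
$$\mathbb E\sum_{B\in\mathcal X}\epsilon_B=o(S)\mathcal L. \tag{16}$$
Indeed, errors in different cubes are independent, and $\ln\mathbb Ee^{t\epsilon_B/S}=o(1)$ for fixed $t$. By (14), the left side of (16) is at most $S(C_\kappa+o(1))\mathcal L/t$, and $t$ is arbitrary.

### D. The cost of the contours

Choose a cutoff $\chi_i\in[0,1]$ on cells with Lipschitz constant $1/n$. Let it equal $1$ within $2n$ cells of $\Sigma$ and vanish beyond $3n$ cells. By the definition of bad blocks,
$$\sum_i\chi_ia_i\ge3^{-d}\kappa n^{d-1}|\Sigma|.$$
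Since $\chi_i=1$ wherever $\bar\theta_{i+z}\ne\bar\theta_i$, the sum $\sum_i\chi_i(\bar\theta_{i+z}-\bar\theta_i)$ vanishes. Summation by parts and Lemma 6(b) then give
$$\Big|\sum_i\chi_i(u_{i+z}-u_i)\Big|=\Big|\sum_i(\chi_{i-z}-\chi_i)(u_i-\bar\theta_i)\Big|\le C\kappa^{d/(d-1)}n^{d-1}|\Sigma|.$$
Now $a_i=\sum_z[2u_i(1-u_{i+z})+u_{i+z}-u_i]$. For small $\kappa$ it follows that
$$\sum_{i,z}\chi_iu_i(1-u_{i+z})\ge\gamma\kappa n^{d-1}|\Sigma|.$$
Combine this with (11), (6) and (16), using $s\ell^dn^{d-1}\sim S$. We obtain
$$\mathbb E\sum_{B\in\Omega}\psi_B\le-\gamma\kappa S\mathcal L. \tag{17}$$

### E. The cost of a junction

For each phase we define a nonnegative function $J_B$ of $\Gamma$. It will bound the cost of attaching the cube $B$ to a different sample.

For the high-overlap phase, put
$$J^{\rm hi}_B=|A|\beta\;\mathbb E\big[\,|\{v\in\partial B:\eta_v\ne0\}|\ \big|\ \Gamma\big],$$
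where $\partial B$ is the set of sites within distance $1$ of both $B$ and its complement.

For the low-overlap phase, let $O_B$ be the set of sites of $B$ with at least one maximal coordinate. Define
$$\tilde\psi_B=H_\Gamma(\eta_{O_B}\mid\text{earlier cubes})-|O_B|\ln\frac{Q-1}{c},$$
where $H_\Gamma$ is entropy under the law conditioned on the value of $\Gamma$. Let $B^\circ$ be the cube of side $N-h\ell$ with the same lowest corner as $B$.

Let $X_B$ count the sites $v\in O_B$ for which $\{v-t\mathbf e_d:0\le t<h\ell\}\cap B$ contains no defect of $\tau$. These segments lie on distinct lines and avoid $B^\circ$. By Lemma 2, the rank in (5) for $W=B\setminus B^\circ$ is at least $|O_B|-X_B$. Also, $X_B$ is a sum of independent indicators, with
$$\mathbb EX_B\le C(e^{-h/2}+h/n)N^{d-1}\le C\kappa^2N^{d-1}.$$
In particular $|X_B-\mathbb EX_B|\ln Q$ is an error. Apply (6) in $B^\circ$ and (5) in $B\setminus B^\circ$. Since $|O_B|\ln(1/c)=o(S)$, we get, for a new error $\epsilon_B$,
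$$\psi_B-\tilde\psi_B\le J^{\rm lo}_B:=\mathbb E\big[x|F\cap(B\setminus B^\circ)|+\epsilon_B\ \big|\ \Gamma\big]+C\kappa^2S. \tag{18}$$

Fix one phase and write $U,p,J_B$ for its data. Call $B$ an *edge cube* if some touching cube differs from it in membership of $U$. Edge cubes lie in or next to $\Omega$. We have $J_B\le C_nS$, and
$$\mathbb E\sum_{B\in U,\ B\text{ edge}}J_B\le C\kappa'S\mathcal L,\qquad \mathbb E\sum_{B\in U}J_B\le C\kappa'SM. \tag{19}$$
To see this, note that for $B\in U$ all the sites counted in $J_B$ are wrong. Being wrong does not depend on the random shift. A given site lies in some $\partial B$ with probability at most $C/N$, and in some $B\setminus B^\circ$ with probability at most $Ch/n$. The first bound now follows from Lemma 6(b) and (16), and the second from Lemma 6(c).

### F. Removing the contours

We cover $\Lambda$ by overlapping pieces of one phase, as in Matheron's dead leaves construction [20]. Take $k+1$ independent copies of the shifted triple $(\tau,\eta,\Gamma)$, where $k$ is a large constant. Give each cube $B$ the smallest colour $t\le k$ with $B\in U^t$, or colour $k+1$ if there is none. Call $B$ a *seam* if it touches a cube of another colour.

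*High overlap.* In each cube, copy $(\tau,\eta)$ from the sample of its colour. Given all the $\Gamma^t$, the samples remain independent. Since conditioning reduces entropy, the entropy of the patched pair is at least the sum of the entropy terms in the corresponding $\psi^t_B$.

A value $\tau'_v$ changes only if its plaquette reaches a cube of another colour, at a site where one of the two samples has $\eta\ne0$. Each change costs at most $\beta$. The total loss is therefore at most the sum of $J^t_B$ over the seams.

*Low overlap.* Copy $(\tau,\eta)$ as before outside the seams. In a seam, copy only $\eta$ on $O_B$. Use a fresh field $\tau^0$ on $B$ and fresh independent values of $\tau'$, with law $\mu$, on $B\setminus O_B$. These data determine the rest of $\eta$ recursively.

A plaquette based in one cube meets another cube $B'$ only in $O_{B'}$. So all values of $\tau'$ outside the seams are unchanged. In (8), the entropy of the fresh variables cancels their weight, and each site of $O_B$ has $\mu(\tau'_v)\ge c/(Q-1)$. By the chain rule, a seam contributes at least $\tilde\psi^t_B$ and any other cube at least $\psi^t_B$. By (18), the loss is again at most the sum of $J^t_B$ over the seams.

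We now estimate this loss in either case. A seam of colour $t$ is an edge cube for some sample $t'\le\min(t,k)$. A given cube is an edge cube of a given sample with probability at most $\varrho=C\mathcal L/M$. By independence and (19), the expected loss is at most
$$C\kappa'S\sum_{t=1}^k\Big[(1-p)^{t-1}\mathcal L+(t-1)(1-p)^{t-2}\varrho M\Big]+k(1-p)^{k-1}\varrho M\,C_nS .$$
For $k$ large, this is at most $C\varepsilon^{-2}\kappa'S\mathcal L$.

The patched disorder is $\tau^\iota$, where seams receive colour $0$ in the low-overlap case. By Lemma 6(d), Lemma 7 applies with $\mathcal N=C_{k,\kappa}\mathcal L$. Since $d\ge3$, we have $\beta N^{d/2}=o(S)$.

Put $\Psi_U=\mathbb E\sum_{B\in U}\psi_B$ and $w=1-(1-p)^k$. Applying (8) to the patched pair, followed by Lemma 7 and (15), gives
$$\frac wp\Psi_U+(1-w)\Psi-C\varepsilon^{-2}\kappa'S\mathcal L\le\Psi+o(S)\mathcal L.$$
As $p\le w$, it follows that
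$$\Psi_U\le p\Psi+\big(C\varepsilon^{-2}\kappa'+o(1)\big)S\mathcal L.$$
Add this inequality for the two phases to (17):
$$(1-p_{\rm hi}-p_{\rm lo})\Psi\le\big(C\varepsilon^{-2}\kappa'-\gamma\kappa+o(1)\big)S\mathcal L.$$
By (15) and $\Phi\ge0$, the left side is at least $-o(S)\mathcal L$. For small $\kappa$ this is a contradiction. Thus (7) is impossible.

*Proof of Theorem 1.* Suppose the theorem fails along a sequence with $c\to0$ and $\ln Q/\ln(1/c)\to\infty$. By (9), $\phi(s)=o(s)$. Convexity and $\phi(x)\ge\max(0,x-s)$ then give, for each fixed $\delta\in(0,1)$,
$$\bar q\big((1-\delta)s\,\pm\big)\to0,\qquad \bar q\big((1+\delta)s\,\pm\big)\to1.$$
Any fields satisfying (7) would therefore satisfy (3). So eventually there are none. Let $x^*$ be the supremum of the points of differentiability with $\phi'<\varepsilon$. Then $x^*/s\to1$, $\bar q(x^*-)\le\varepsilon$ and $\bar q(x^*+)\ge1-\varepsilon$, a contradiction. ∎

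## IV. Application to the triangular plaquette model

We prove Theorem 2 by a form of the Imry–Ma argument [5,21]. We resample a few reference spins. This changes the law of the disorder only mildly, but it favours low overlap.

We may assume $x\le1$. Write $q_\pm=\bar q(x\pm)$ and fix $\delta>0$. Let $W$ be a square of side $R$, and let $\langle\cdot\rangle$ be the average defined by $Z_W(x,\tau)$.

**Both overlaps cost at most a surface term.** We claim that, with probability tending to $1$,
$$\big\langle\mathbf 1[\,|q_W-q_\pm|\le\delta\,]\big\rangle\ge e^{-C_\beta R}\quad\text{for both signs}. \tag{20}$$
Consider a much larger box, tiled by translates of $W$, at field $x+R^{-2}$. By convexity its mean overlap is asymptotically at least $q_+$. By Lemma 1, the expected excess of $q_W$ over $q_+$ tends to zero in every tile. Hence $\mathbb E|q_W-q_+|\to0$ for a suitably chosen tile. The density bound in the proof of Lemma 1 gives (20) for $q_+$. The field $x-R^{-2}$ gives it for $q_-$.

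**Resampling preserves (20).** Fix $t>0$. Independently for each $v\in W$, let $\zeta_v$ be uniform in $G$ with probability $t/R$, and zero otherwise. Put $\tilde\tau=\tau+f\zeta$ on $W$. With probability tending to $1$, at most $2tR$ values of $\zeta$ are nonzero.

Restrict to this event. The second moment of the density of $\tilde\tau$ with respect to $\mu^W$ is then an average, over two independent copies $\zeta,\zeta'$, of
$$\prod_{v\in W}\sum_{y\in G}\frac{\mu\big(y+(f\zeta)_v\big)\,\mu\big(y+(f\zeta')_v\big)}{\mu(y)}.$$
Each factor is at most $e^\beta$, and equals $1$ unless both shifts are nonzero. Given $\zeta$, at most $18tR$ sites of $\zeta'$ matter. The second moment is thus at most $(1+te^{3\beta}/R)^{18tR}$, which is bounded in $R$. By Cauchy–Schwarz, (20) also holds for $\tilde\tau$ with probability tending to $1$.

**Comparison.** Substituting $\eta\mapsto\eta+\zeta$ gives
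$$\Delta:=\ln\frac{Z_W(x,\tilde\tau)}{Z_W(x,\tau)}=\ln\big\langle e^{\sum_vY_v}\big\rangle,\qquad Y_v=x\big(\mathbf 1[\eta_v=\zeta_v]-\mathbf 1[\eta_v=0]\big).$$
Restrict the average to $q_W\le q_-+\delta$, and use (20) and Jensen's inequality. Given $\tau$, the conditional averages of the $Y_v$ are independent, with total variance at most $tR$. So, with probability tending to $1$,
$$\Delta\ge-C_\beta R+tRx\,(Q^{-1}-q_--\delta)-o(R).$$

For an upper bound, use (20) for $\tilde\tau$ to restrict the average to $q_W\ge q_+-2\delta$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_\zeta\, e^{\sum_vY_v}\le\exp\big(tR[x(Q^{-1}-q_W)+x^2]\big).$$
Markov's inequality gives, with probability tending to $1$,
$$\Delta\le C_\beta R+tR\big[x(Q^{-1}-q_++2\delta)+x^2\big]+o(R).$$
The two bounds imply $tx\,(q_+-q_--3\delta-x)\le2C_\beta$. Let $t\to\infty$ and then $\delta\to0$. ∎

## V. Discussion

For the many-state plaquette models of Theorem 1, the heterogeneous but ergodic phase proposed in [1] exists in finite dimensions, as tested with a single equilibrium reference. The Franz–Parisi potential, taken as the Legendre transform of $\phi$, has a straight segment of slope $x^*$ covering the overlaps from $\varepsilon$ to $1-\varepsilon$. By Proposition 1, no thermodynamic glass transition follows at any positive temperature. This confirms for these models the conclusion drawn from simulations in [11], that a quenched overlap transition need not announce an ideal glass. Together, Theorems 1 and 2 show that a large jump at weak binding field requires three dimensions in this family.

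We used the size of $Q$ to make the values of the reference defects carry almost all the entropy, and to make junctions cheap. The Ising case in three dimensions remains open, as does the limit of zero temperature at fixed $Q$. We have not studied the critical end point, which is expected to belong to the random-field Ising class [3,4]. In two dimensions we have bounded the jumps of the overlap, but have not shown that they vanish.
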